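# How Far Beyond the Horizon? The Exact Price of Model-Free Calibration for Discounted Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal intervals for infinite-horizon returns fill in the unobserved future with a learned model, and their guarantees contain the unknown error of that model. We ask when this error can be removed if the $N$ available trajectories have a length $T$ no greater than the effective horizon $H$. For general dynamics it cannot. For reversible dynamics, with no mixing assumption, consistent calibration is possible exactly when $H=o(T\min\{T,\log N\})$ on-policy, and exactly when $H=o(\min\{T,\log N\}^2)$ off-policy. We also find the leading constant. For long horizons, policy ratios bounded by $\rho\to1$, and $T\gg\sqrt H\log(1/\varepsilon)$, the minimax sample size for accuracy $\varepsilon$ satisfies
$$\log N^*=(\pi+o(1))\min_{0<t\le T}\Big\{\frac{H\log^2(1/\varepsilon)}{t}+\frac{t\log\rho}{4}\Big\}.$$
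The optimal procedure combines thinned $k$-step pseudo-returns across $k$ with explicit signed weights. Its coverage guarantee holds in finite samples.

## 1 Introduction

**Motivation.** Gan, Lu, Zhang and Liu [1] calibrate prediction intervals for a discounted return using $k$-step pseudo-returns, which append a draw from a fitted return law $\hat\eta$ to $k$ observed rewards. Their coverage gap contains the term $(2L\gamma^k\,\mathbb E\bar W_1(\eta,\hat\eta))^{1/2}$, where $\eta$ is the true return law, $L$ bounds its density, and $\bar W_1$ is a supremum of Wasserstein distances. When $T\le H:=1/\log(1/\gamma)$, every available $k$ has $\gamma^k\ge1/e$. The guarantee then rests on the accuracy of the model that calibration was meant to correct. How far beyond the observed trajectories can one calibrate without trusting a model?

**Challenges.**

- **No repeated states.** In a general state space, short trajectories cannot be joined into long ones.
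- **No mixing time.** The dynamics may have modes as slow as the discounting, or slower.
- **A path functional.** Coverage depends on the joint law of all rewards. Forecasting the law of the state at each future time is not enough.

**Contributions.** *(1) Thinned pseudo-returns.* We construct a family of pseudo-returns whose law, under reversibility, is a bounded analytic function of one parameter. *(2) Finite-sample calibration.* Extrapolating in this parameter gives valid intervals with no return model, density assumption or state-density ratio estimate. *(3) Exact sample complexity.* We prove a matching lower bound for all procedures, including the constant $\pi$. *(4) The visible horizon.* We characterize when consistent calibration is possible, on-policy and off-policy.

### 1.1 Related Work

**Conformal prediction for RL.** Off-policy intervals for finite horizons are developed in [2, 3]. The closest work is [1], whose conclusion suggests aggregating over $k$. Our method does so, with weights of both signs. We use the training-conditional notion of validity of Vovk [4].

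**Analytic extrapolation.** Brown and Grabovsky [5] show that a completely monotone function known to relative precision $\epsilon$ on $[0,1]$ is determined at $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. The same harmonic measure produces our constant, and our weights are an instance of the classical Carleman formula [6]. The new steps are the reduction of a return law to such a problem, the treatment of importance weights, and the construction of reversible processes that attain the bound for quantiles.

**Logarithmic gains in statistics.** Signed estimators extend the range of species extrapolation by a logarithmic factor [7]. Vinayak, Kong, Valiant and Kakade [8] estimate a distribution of coin biases from $T$ tosses of each of $N$ coins. They obtain the Wasserstein rates $1/T$ and $1/\sqrt{T\log N}$ in two regimes. In our terms, their state never moves. The scale $\sqrt H$ for reversible chains is familiar from Carne's formula [9].

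## 2 Problem Formulation

**Data and Setup.** Consider a time-homogeneous MDP with a standard Borel state space, finitely many actions, rewards in $[0,1]$ and initial law $\mathcal P_0$. We observe $N$ independent trajectories $(S_{it},A_{it},R_{it})_{0\le t<T}$ under a behavior policy $\pi_b$. The target policy is $\pi_e$. Both are known, stationary and Markov, and
$$\pi_e(\cdot\mid s)\le\rho\,\pi_b(\cdot\mid s).$$
The on-policy setting is $\rho=1$. The letter $\pi$ without a subscript denotes the number.

**Objective.** Let $G=(1-\gamma)\sum_{t\ge0}\gamma^tR_t$ be the normalized return of a new trajectory that starts from $\mathcal P_0$ and follows $\pi_e$. A predictor $\hat v$ with values in $[0,1]$ is given, for example from a training split. As in [1], we report $\hat v(S_0)\pm\hat q$. The coverage of radius $q$ is
$$F(q)=\Pr(|G-\hat v(S_0)|\le q).$$
We call $\hat q$ **$\varepsilon$-accurate** if
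$$F(\hat q)\ge1-\alpha\qquad\text{and}\qquad F(\hat q-\varepsilon)\le1-\alpha+\varepsilon .$$
Such an interval is valid, and it is conservative by at most $\varepsilon$ in radius and $\varepsilon$ in level. Throughout, $\ell=\log(1/\varepsilon)$.

## 3 Calibration Beyond the Horizon

### 3.1 Overview of the Framework

A sparse random sample of the rewards determines $G$ accurately, but it extends far beyond time $T$. A denser sample of the same size fits inside the observed window. We estimate coverage for dense samples and extrapolate to the sparse one.

### 3.2 Pseudo-Return Construction via Thinning

Fix $h\in(0,1)$ and an integer $1\le J\le T$ such that $\tilde\gamma:=h^{1/J}<\gamma$. For $z>0$, keep each time step independently with probability $1/(1+z)$. If $t_0<t_1<\cdots$ are the kept times, put
$$\tilde G_z=(1-\tilde\gamma)\sum_{j=0}^{J-1}\tilde\gamma^{\,j}R_{t_j}.\tag{1}$$
Lemma 1 shows that $\tilde G_z$ is close to $G$ at $z_*=(\gamma-\tilde\gamma)/(1-\gamma)$.

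The sum (1) uses exactly $k$ steps with probability
$$n_k(z)=\binom{k-1}{J-1}\frac{z^{k-J}}{(1+z)^k},\qquad k\ge J.$$
Given $k$, we have $t_{J-1}=k-1$, and the earlier kept times form a uniform $(J-1)$-subset of $\{0,\dots,k-2\}$. This conditional law does not involve $z$. The **$k$-step pseudo-return** $\tilde G^{(k)}$ is the sum (1) with times drawn from it.

### 3.3 Calibration via Signed Weights

Choose $z_0\in(0,z_*)$ and $K,\lambda\ge0$. Define
$$\vartheta=\arcsin\frac{z_0}{z_*},\qquad B=e^{K(\pi/2-\vartheta)+\lambda\tan(\vartheta/2)},\qquad \varpi(s)=\frac{\sin2\vartheta}{\pi(\cosh2s+\cos2\vartheta)},$$
$$\beta(s)=B\,e^{-\lambda\operatorname{sech}s}\cos(Ks-\lambda\tanh s)\,\varpi(s),\qquad b_k=\int_{\mathbb R}n_k(z_0\operatorname{sech}s)\,\beta(s)\,ds .$$
Let $\delta$ be a failure probability and $\kappa$ the constant in Condition 1 below. Set
$$\Lambda=\frac{1-\tilde\gamma}{h^2}+\kappa\Big(3+\log\frac1h\Big)Be^{-\pi K/2}+\sum_{k>T}|b_k|+\frac{4}{\delta\sqrt N}\sum_{k=J}^T|b_k|\rho^{k/2}.\tag{2}$$
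Finally, let $\chi_q(x)=h^{-1}\int_q^{q+h}\mathbf 1\{|x|\le u\}\,du$.

> **Algorithm 1: Signed calibration across rollout lengths**
>
> 1. For each trajectory $i$ and each $J\le k\le T$, draw $\tilde G_i^{(k)}$ and compute $W_{ik}=\prod_{t<k}\pi_e(A_{it}\mid S_{it})/\pi_b(A_{it}\mid S_{it})$.
> 2. Form $\hat F(q)=N^{-1}\sum_{i=1}^N\sum_{k=J}^Tb_kW_{ik}\,\chi_q\big(\tilde G_i^{(k)}-\hat v(S_{i0})\big)$.
> 3. Let $q_0$ be the least $q\in[0,1]$ with $\hat F(q)\ge1-\alpha+\Lambda$, or $1$ if there is none.
> 4. Return $\hat q=q_0+3h$.

## 4 Theoretical Results

**Condition 1.** The state transition kernel $P$ under $\pi_e$ is reversible with respect to some probability measure $\mu$, and $\|d\mathcal P_0/d\mu\|_{L^2(\mu)}\le\kappa$.

Only $\kappa$ needs to be known. The chain may be periodic or reducible, and rewards may depend on the action and the next state.

**Theorem 1 (Finite-Sample Coverage Guarantee).** *Under Condition 1, with probability at least $1-\delta$, Algorithm 1 satisfies*
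$$F(\hat q)\ge1-\alpha\qquad\text{and}\qquad F(\hat q-6h)\le1-\alpha+2\Lambda .$$

The four terms of $\Lambda$ account for thinning, extrapolation, truncation at $T$, and sampling. All can be computed before seeing the data.

From now on fix $\alpha\in(0,1)$, $\delta\in(0,1/2)$ and $\kappa\ge3$. Let $N^*=N^*(\varepsilon,T,\gamma,\rho)$ be the least $N$ for which some procedure is $\varepsilon$-accurate with probability at least $1-\delta$, for every $\hat v$ and every model of Section 2 satisfying Condition 1. Put
$$K_*=\min_{0<t\le T}\Big\{\frac{H\ell^2}{t}+\frac{t\log\rho}{4}\Big\}.$$

**Theorem 2 (Exact Sample Complexity).** *Let $\varepsilon\to0$, and let $T,\gamma,\rho$ vary with $\varepsilon$ subject to $1\le T\le H$.*

1. *In all cases, $\log N^*\ge(\pi-o(1))K_*$.*
2. *If also $H\ge\varepsilon^{-8}$, $T/(\ell\sqrt H)\to\infty$ and $\rho\to1$, then*
$$\log N^*=(\pi+o(1))K_*,$$
*and Algorithm 1 attains this.*

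On-policy, the formula reads $\log N^*\sim\pi H\ell^2/T$. Off-policy, length stops helping at $T=2\ell\sqrt{H/\log\rho}$, and from there on $\log N^*\sim\pi\ell\sqrt{H\log\rho}$.

The next result shows that reversibility cannot simply be dropped, and that $\ell\sqrt H$ is the right scale for the shortest useful trajectories.

**Theorem 3 (Impossibility).** *Let $1\le T\le H$ and $\rho\ge1$.*

1. *If reversibility in Condition 1 is weakened to invariance of $\mu$, then $N^*=\infty$ for all $\varepsilon<\min\{\alpha,1/9\}$.*
2. *There are $c,\varepsilon_0>0$, depending only on $\alpha$, such that under Condition 1, $N^*=\infty$ whenever $\varepsilon\le\varepsilon_0$ and $T\le c\,\ell\sqrt H$.*

Say that calibration is *consistent* along a sequence $(N,T,H)$ if, for every $\varepsilon>0$, eventually $N\ge N^*$.

**Corollary 1 (The Visible Horizon).** *Fix $\rho$. Under Condition 1, calibration is consistent along a sequence with $1\le T\le H$ if and only if*
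$$H=o\big(T\min\{T,\log N\}\big)\ \text{ when }\rho=1,\qquad H=o\big(\min\{T,\log N\}^2\big)\ \text{ when }\rho>1 .$$

**Remark.** These sample sizes are superpolynomial in $1/\varepsilon$. By Theorem 2(1), any method that needs substantially fewer trajectories of length $T\le H$ must use assumptions beyond Condition 1, such as a correct return model.

## 5 Examples

We report no simulations. The following examples illustrate Condition 1.

**Example 1: controlled queues.** An irreducible finite birth–death chain is reversible. This covers a finite queue whose arrival and service probabilities are controlled, and the two-state dynamics in Example 1 of [1]. A stationary start gives $\kappa=1$.

**Example 2: heterogeneous populations.** Suppose each patient has a permanent type and follows a stationary reversible chain that depends on that type. The pair (type, state) satisfies Condition 1 and never mixes. The type may be unobserved, since Algorithm 1 uses the state only through $\hat v$ and the policies.

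## 6 Conclusion

Under reversibility, trajectories of length $T$ support model-free calibration up to a horizon of order $T\min\{T,\log N\}$, and no further. We have not determined the leading constant for fixed $\rho>1$ or in the window $T\asymp\ell\sqrt H$, and we have not optimized the condition $H\ge\varepsilon^{-8}$.

## A Preliminaries

Let $\mathbb C_+=\{\operatorname{Re}z>0\}$. The map $s\mapsto\operatorname{sech}s$ sends the strip $|\operatorname{Im}s|<\pi/2$ onto $\mathbb C_+$ and identifies only $s$ with $-s$. Hence an even analytic function on the strip is an analytic function of $z=\operatorname{sech}s$. We use three classical facts.

**(F1) Poisson formula and three lines.** Let $\Psi$ be bounded and analytic on $0<\operatorname{Im}s<\pi/2$ and continuous up to $\mathbb R$. Suppose $\limsup|\Psi|\le M$ at the upper edge. At $s_0=i(\pi/2-\vartheta)$,
$$\Big|\Psi(s_0)-\int_{\mathbb R}\Psi\varpi\Big|\le M,\qquad|\Psi(s_0)|\le M^{1-2\vartheta/\pi}\big(\sup\nolimits_{\mathbb R}|\Psi|\big)^{2\vartheta/\pi}.$$
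The Poisson kernel $\varpi$ is positive and has mass $2\vartheta/\pi\le1$.

**(F2) Phragmén–Lindelöf.** An analytic function of exponential type on a quadrant, whose modulus has upper limit at most $M$ at every finite boundary point, is bounded by $M$.

**(F3) Paley–Wiener.** If $f$ is analytic on $\mathbb C_+$ and $|f(z)|\le M/|1+z|$, then $f(z)=\int_0^\infty e^{-xz}m(x)\,dx$ for a unique $m\in L^2$, and $\|m\|_2\le M$.

## B Proof of Theorem 1

In Lemmas 1 and 2, trajectories follow $\pi_e$.

**Lemma 1.** $\Pr(|\tilde G_{z_*}-G|>2h)\le(1-\tilde\gamma)/h^2$.

*Proof.* Condition on the rewards. The keeping probability is $p=(1-\gamma)/(1-\tilde\gamma)$. Let $Z_t\in[0,1]$ be the sum (1) started at time $t$ and continued over all $j\ge0$. Then $Z_t=(1-\tilde\gamma)R_t+\tilde\gamma Z_{t+1}$ if $t$ is kept, and $Z_t=Z_{t+1}$ otherwise. Its mean $m_t$ and variance $v_t$ therefore satisfy
$$m_t=(1-\gamma)R_t+\gamma m_{t+1},$$
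$$v_t=(1-p+p\tilde\gamma^2)v_{t+1}+p(1-p)(1-\tilde\gamma)^2(R_t-m_{t+1})^2.$$
Hence $m_0=G$ and $\sup_tv_t\le(1-\tilde\gamma)^2/(1-\tilde\gamma^2)\le1-\tilde\gamma$. Since $|Z_0-\tilde G_{z_*}|\le\tilde\gamma^J=h$, Chebyshev's inequality finishes the proof. ∎

**Lemma 2.** *For $q\in[0,1]$, the function $\Phi_q(z)=\mathbb E\chi_q(\tilde G_z-\hat v(S_0))$ extends analytically to $\mathbb C_+$, with $|\Phi_q|\le\kappa(3+\log(1/h))$.*

*Proof.* Skipping ahead to the next kept step applies the operator
$$U_z=\sum_{n\ge0}\frac{z^n}{(1+z)^{n+1}}P^n=\big(I+z(I-P)\big)^{-1}.$$
By reversibility, $I-P$ is self-adjoint and nonnegative on $L^2(\mu)$. So the last expression is analytic on $\mathbb C_+$ and has norm at most one there.

For $\omega\in\mathbb R$, put
$$M_jg(x)=\mathbb E\big[e^{i\omega(1-\tilde\gamma)\tilde\gamma^jR_0}g(S_1)\mid S_0=x\big].$$
Since $|M_jg|\le P|g|$, each $M_j$ is a contraction on $L^2(\mu)$. The Markov property gives
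$$\mathbb Ee^{i\omega(\tilde G_z-\hat v(S_0))}=\int\frac{d\mathcal P_0}{d\mu}\,e^{-i\omega\hat v}\;U_zM_0U_zM_1\cdots U_zM_{J-1}\mathbf 1\,d\mu .$$
The right side is analytic on $\mathbb C_+$ and bounded by $\kappa$, uniformly in $\omega$.

The Fourier transform of $\chi_q$ is $4\sin(\omega h/2)\sin(\omega(q+h/2))/(h\omega^2)$. Its modulus is at most $\min\{3,2/|\omega|,4/(h\omega^2)\}$, so its $L^1$ norm is at most $2\pi(3+\log(1/h))$. Fourier inversion proves the lemma. ∎

*Proof of Theorem 1.* **(1) Extrapolation.** Let
$$u(s)=\operatorname{sech}s+i\tanh s=i\tanh(s/2-i\pi/4),\qquad E(s)=e^{iKs-\lambda u(s)}.$$
On $0\le\operatorname{Im}s\le\pi/2$ we have $|u|\le1$. On the upper edge $u$ is purely imaginary, so $|E|=e^{-\pi K/2}$ there. At $s_0=i(\pi/2-\vartheta)$ we have $u(s_0)=\tan(\vartheta/2)$, $E(s_0)=1/B$ and $z_0\operatorname{sech}s_0=z_*$.

Apply (F1) to $\Phi_q(z_0\operatorname{sech}s)E(s)$, multiply by $B$, and take real parts:
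$$\Big|\Phi_q(z_*)-\int\Phi_q(z_0\operatorname{sech}s)\beta(s)\,ds\Big|\le\kappa\Big(3+\log\frac1h\Big)Be^{-\pi K/2}.$$
By Section 3.2, the integral equals $\sum_{k\ge J}b_k\,\mathbb E\chi_q(\tilde G^{(k)}-\hat v(S_0))$. Importance weighting is unbiased, so this differs from $\mathbb E\hat F(q)$ by at most $\sum_{k>T}|b_k|$.

**(2) Sampling.** Fix $k$ and let $V_i=|\tilde G_i^{(k)}-\hat v(S_{i0})|$. Symmetrize, sort the $V_i$, and apply Doob's $L^2$ inequality to the signed partial sums. Since $\mathbb EW_{ik}^2\le\rho^k$, this gives
$$\mathbb E\sup_u\Big|\frac1N\sum_iW_{ik}\mathbf 1\{V_i\le u\}-\mathbb EW_{1k}\mathbf 1\{V_1\le u\}\Big|\le\frac{4\rho^{k/2}}{\sqrt N}.$$
Each $\chi_q$ is an average of these indicators. Sum over $k$ and use Markov's inequality. With probability at least $1-\delta$, $\sup_q|\hat F(q)-\mathbb E\hat F(q)|$ is at most the last term of (2).

**(3) Conclusion.** On that event, step (1) and Lemma 1 give
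$$F(q-2h)-\Lambda\le\hat F(q)\le F(q+3h)+\Lambda\qquad(0\le q\le1).$$
The right inequality at $q_0$ gives $F(\hat q)\ge1-\alpha$. If no $q$ qualified in Algorithm 1, then $F(\hat q)=1$. The left inequality at $q_0-h$ gives $F(q_0-3h)\le1-\alpha+2\Lambda$. If $q_0<h$, then $F(q_0-3h)=0$. ∎

## C Proof of Theorem 2

The minimum defining $K_*$ is attained at $t_*=\min\{T,2\ell\sqrt{H/\log\rho}\}$. Put $a_*=H\ell^2/t_*$ and $\lambda=\frac12t_*\log\rho$. Then
$$K_*=a_*+\lambda/2,\qquad\ell^2\le a_*\le K_*\le2a_*,\qquad\lambda\le K_*,\tag{3}$$
and $\lambda=K_*$ if $t_*<T$.

Fix $0<\eta<\min\{1/10,(1-\alpha)/2\}$. Constants $c,C$ may depend on $\eta,\alpha,\delta,\kappa$. All claims are for sufficiently small $\varepsilon$, and we let $\eta\downarrow0$ at the end.

### C.1 Upper bound

The hypotheses of part 2 give $\ell\sqrt H=o(t_*)$ and $t_*\ge\varepsilon^{-4}$. Hence $D:=\max\{K_*,\ell\varepsilon^{-3}\}=o(t_*)$. Run Algorithm 1 with the above $\lambda$ and
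$$h=\varepsilon/6,\qquad J=\lceil\sqrt{Dt_*}\rceil,\qquad z_0=(1-\eta)t_*/J,\qquad K=(1+3\eta)K_* .$$
Then $D=o(J)$ and $J=o(t_*)$. Also $1-\tilde\gamma\sim\ell/J$, $z_*\sim H\ell/J$, and $\vartheta\sim(1-\eta)t_*/(H\ell)\to0$. We bound the four terms of (2).

**(1)** The first is $O(\ell/(J\varepsilon^2))=o(\varepsilon)$.

**(2)** Since $\tan(\vartheta/2)\le(1+3\eta)\vartheta/2$, we have
$$Be^{-\pi K/2}\le e^{-(1+3\eta)a_*\vartheta}\le\varepsilon^{1+\eta}.$$
So the second term is $o(\varepsilon)$, and $B\le e^{\pi K/2}$.

**(3)** For $z\le z_0$, the sum $\sum_{k>T}n_k(z)$ is the probability that a binomial variable of mean $T/(1+z)\ge(1+\eta)J$ is less than $J$. By Chernoff's bound, the third term is at most $Be^{-cJ}=o(\varepsilon)$.

**(4)** We have $(1+z_0)\log\rho=O(\lambda/J)=o(1)$. So for $z=z_0\operatorname{sech}s$,
$$\sum_kn_k(z)\rho^{k/2}=\big(1-(1+z)(1-\rho^{-1/2})\big)^{-J}\le\exp\{J\log\rho+\lambda\operatorname{sech}s\}.$$
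The factor $e^{\lambda\operatorname{sech}s}$ cancels the damping in $\beta$, and $J\log\rho=o(K_*)$. Therefore $\sum_k|b_k|\rho^{k/2}\le e^{\pi K/2+o(K_*)}$.

Since $\ell=o(K_*)$, we obtain $\Lambda\le\varepsilon/2$ once $\log N\ge\pi(1+4\eta)K_*$. Theorem 1 then gives $\varepsilon$-accuracy. ∎

### C.2 Tools for the lower bound

**Main idea.** We compare two initial laws on one chain. Under the second, some trajectories start in a corridor and occasionally reach a reward early enough to change the required radius. A tiny perturbation elsewhere nearly cancels their effect inside the observed window.

All our models have $\hat v\equiv0$, an absorbing state $o$ with reward $0$, and rewards determined by the current state. There are two actions. *Continue* follows a kernel $P$, and *abort* moves to $o$. The target policy always continues. The behavior policy continues with probability $1/\rho$.

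The first lemma makes the states uninformative by spreading them over a huge space, a device familiar from offline RL lower bounds such as [10].

**Lemma 3.** *Take two such models in the class, on the same state space, and suppose that no radius is $\varepsilon$-accurate for both. Let $Q_0,Q_1$ be the laws of the actions and rewards of one observed trajectory. If $N\ge N^*$, then $d_{TV}(Q_0^{\otimes N},Q_1^{\otimes N})\ge1-2\delta$.*

*Proof.* Embed the state space measurably in $\mathbb R/\mathbb Z$. Given $u_1,\dots,u_M\in\mathbb R/\mathbb Z$, replace the state $X_t$ by $(I_t,X_t+u_{I_t})$, where the $I_t$ are independent and uniform on $\{1,\dots,M\}$. For each fixed $u$, this preserves the Markov property, reversibility or invariance, the density bound, and the return law.

Now draw the $u_j$ independently and uniformly. Unless an index repeats, the second coordinates in the data are independent uniform variables, independent of all indices, actions and rewards. A repeat has probability at most $(NT)^2/M$. So the two averaged data laws are within total variation distance $d_{TV}(Q_0^{\otimes N},Q_1^{\otimes N})+2(NT)^2/M$.

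An accurate procedure distinguishes these laws with both error probabilities at most $\delta$. Let $M\to\infty$. ∎

**Hub chains.** Start with a set of zero-reward states, a measure $\mu'$ on it of mass $1/2$, and a $\mu'$-symmetric sub-Markov kernel. Add a hub $\star$ with reward $1$, and send all missing transition mass to it. Put $P(\star,dx)=2P(x,\star)\mu'(dx)$, and leave the remaining mass at $\star$. This chain is reversible for $\mu=\mu'+\frac12\delta_\star$.

Let $\sigma$ be the hitting time of $\star$. Then $G=\gamma^\sigma G_\star$, where $G_\star$ is a return started from the hub, independent of $\sigma$. A *leaf* $x>0$ is a state that stays put with probability $e^{-x/t_*}$ and otherwise moves to the hub. Leaf $2$ is called the *fast leaf*. Let $\bar t=\lfloor H\log(1/(8\varepsilon))\rfloor$.

**Lemma 4.** *Consider initial laws $\nu_0,\nu_1$ on a hub chain. Suppose $\nu_0$ has mass at most $\alpha-2\varepsilon$ outside $o$. Suppose $\nu_1$ has mass $\alpha-3\varepsilon$ at the fast leaf, and that under $\nu_1$ the probability of starting elsewhere and having $\sigma\le\bar t$ exceeds $54\varepsilon$. Then no radius is $\varepsilon$-accurate for both.*

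*Proof.* Run the chain from $\mu$, and let $G_t$ be the return from time $t$. For $x>0$ we have $\gamma(G_1+x)\le G_0+x-(1-\gamma)R_0$. Therefore
$$\frac{(1-\gamma)R_0}{G_0+x}\le\frac1H+\log(G_0+x)-\log(G_1+x).$$
Take expectations, use stationarity, and let $x\downarrow0$. As $H\ge1$, we get $\mathbb E[1/G_\star]\le2/(H(1-\gamma))\le4$. In particular, $\Pr(G_\star>1/8)\ge1/2$.

From the fast leaf, $\sigma$ is an exponential variable of mean $t_*/2\le H/2$, rounded up. So $\mathbb E\gamma^{-\sigma}\le2e<6$, and Markov's inequality gives $\Pr(G\le\varepsilon)\le24\varepsilon$.

Under $\nu_1$ it follows that $\Pr(G>\varepsilon)>\alpha-3\varepsilon-24\varepsilon+27\varepsilon=\alpha$. Validity thus requires $\hat q>\varepsilon$. Under $\nu_0$ we have $F(0)\ge1-\alpha+2\varepsilon$, so accuracy requires $\hat q<\varepsilon$. ∎

The last tool supplies the cancellation. Write $\psi(z)=z/(1+z)^2$.

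**Lemma 5.** *For each $a\ge1$ there is an analytic function $r_a$ on $\mathbb C_+$, real on $(0,\infty)$, such that*
$$|r_a(z)-e^{-a/z}|\le Ce^{-\eta^2a/2}|\psi(z)|\qquad(z\in\mathbb C_+),$$
$$|r_a(z)|\le C\min\{1,z\}\exp\{-(1-\eta)a\arcsin\min\{1,1/z\}\}\qquad(z>0).$$

*Proof.* Let $\Gamma(s)=e^{-a\cosh s}/\psi(\operatorname{sech}s)$, an even function. For $s=x+iy$ with $|y|\le\pi/2-\eta$,
$$|\Gamma(s)|\le C\cosh x\;e^{-a\sin\eta\cosh x}.$$
Shifting the contour of its Fourier transform gives $|\hat\Gamma(\omega)|\le Ce^{-a\sin\eta-(\pi/2-\eta)|\omega|}$.

Put $\Omega=(1-\eta)a$ and $\Gamma_0(s)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\hat\Gamma(\omega)\cos(\omega s)\,d\omega$. Since $\eta\Omega-a\sin\eta\le-\eta^2a/2$, we have
$$|\Gamma_0|\le Ce^{-\eta^2a/2}\ \text{ on }|\operatorname{Im}s|<\pi/2,\qquad|\Gamma-\Gamma_0|\le Ce^{-\pi\Omega/2}\ \text{ on }\mathbb R.$$
Define $r_a(z)=\psi(z)(\Gamma-\Gamma_0)(s)$, where $z=\operatorname{sech}s$. This gives the first bound, and the second for $z\le1$. The first bound also shows $|r_a|\le C$ on $\mathbb C_+$. The three-lines inequality in (F1) then gives the second bound for $z>1$. ∎

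### C.3 Lower bound

In this subsection, $z$ denotes time in units of $t_*$.

**(1) The corridor.** Start a Brownian motion uniformly on $(-\eta,\eta)$, with variance $vz$ at time $z$, where $1/(2v)=(1-3\eta)a_*$. Let $g(z)$ be the probability that it has left $(-1,1)$ by time $z$. Gaussian tail bounds and $\bar t\sim H\ell$ give
$$g(z)\le2e^{-(1-5\eta)a_*/z},\qquad g\big((1-\eta)\bar t/t_*\big)\ge\varepsilon^{\frac{1-3\eta}{1-\eta}+o(1)}\ge\varepsilon^{1-\eta}.\tag{4}$$
The killed semigroup is self-adjoint and contractive on $L^2(-1,1)$. Hence $g$ extends analytically to $\mathbb C_+$, with $|g|\le1+\eta^{-1/2}$.

As in [11], apply (F2) to $y\mapsto g(1/y)e^{\bar ay}$ in the two quadrants of $\mathbb C_+$. This yields
$$|g(z)e^{\bar a/z}|\le C\ \text{ on }\mathbb C_+\qquad\text{whenever }0\le\bar a\le(1-5\eta)a_*.\tag{5}$$

**(2) Cancellation at several time scales.** For $x\in[0,K_*]$ put $L(x)=\min\{1,x/\lambda\}$, with $L\equiv1$ if $\lambda=0$. By (3), $\int_0^{K_*}L=a_*$. Moreover, for $0<z\le T/t_*$,
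$$\int_0^{K_*}\arcsin\min\{1,L(x)/z\}\,dx\ge\frac{\pi K_*}2-\lambda z.\tag{6}$$
This is immediate for $\lambda=0$. Otherwise, either $z\le1$ or $\lambda=K_*$. In both cases the minimum in (6) equals $\min\{1,x/(\lambda z)\}$, and (6) follows from $\int_0^1\arccos=1$.

Let $d=\lceil1/\eta\rceil$ and $a=(1-7\eta)K_*/d$. For $1\le j\le d$ put $L_j=L(jK_*/d)\in[1/d,1]$, and let $\bar a=a\sum_jL_j$. As $L$ is nondecreasing,
$$\bar a\le(1-7\eta)(a_*+K_*/d)\le(1-5\eta)a_*.$$
Define
$$r(z)=g(z)e^{\bar a/z}\prod_{j=1}^dr_a(z/L_j),\qquad f=g-r .$$
Compare this product with $\prod_je^{-aL_j/z}=e^{-\bar a/z}$, one factor at a time. Lemma 5 and (5) give
$$|f(z)|\le Ce^{-cK_*}|\psi(z)|\qquad(z\in\mathbb C_+).\tag{7}$$
The right-endpoint Riemann sum dominates the integral in (6). So Lemma 5 also gives, with $\theta=(1-\eta)(1-7\eta)$,
$$|r(z)|\le C\min\{1,z\}\,e^{-\theta(\pi K_*/2-\lambda z)}\qquad(0<z\le T/t_*).\tag{8}$$

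**(3) Smoothing.** Fix a smooth probability density $\varphi$ with compact support in $(1-\eta,1)$. Put $f^\sharp(z)=\int f(\xi z)\varphi(\xi)\,d\xi$, and define $g^\sharp,r^\sharp$ in the same way. Integration by parts gives
$$z(f^\sharp)'(z)=-\int f(\xi z)\,(\xi\varphi(\xi))'\,d\xi .$$
By (7), both $f^\sharp$ and its derivative are bounded by $Ce^{-cK_*}/|1+z|$. Apply (F3) to each. Then $f^\sharp(z)=\int_0^\infty e^{-xz}m(x)\,dx$ for a real $m$ with $\|(1+x)m\|_2\le Ce^{-cK_*}$. Cauchy–Schwarz and $K_*\ge\ell^2$ give
$$\|m\|_1\le\varepsilon,\qquad\int m=f^\sharp(0+)=0 .$$
The same integration by parts, with (8), gives $r^\sharp(0+)=0$ and
$$|r^\sharp(z)|+|(r^\sharp)'(z)|\le Ce^{-\theta(\pi K_*/2-\lambda z)}\qquad(0<z\le T/t_*).\tag{9}$$

**(4) The two models.** Build a hub chain whose other states are $o$, the leaves, and the corridor points $(\xi,y)\in(1-\eta,1)\times(-1,1)$. From $(\xi,y)$, one step keeps $\xi$ fixed and runs the Brownian motion for time $\xi/t_*$. If the motion leaves $(-1,1)$, the chain moves to the hub.

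Let $\mu'$ have mass $1/8$ at the fast leaf, density $|m|/8$ on the other leaves, and density $\varphi(\xi)/16$ on the corridor. Its remaining mass, at least $1/8$, sits at $o$.

Both initial laws put mass $\alpha-3\varepsilon$ at the fast leaf. In addition:

- $\nu_0$ has density $\eta m^-$ on the leaves;
- $\nu_1$ has density $\eta m^+$ on the leaves, and density $\varphi(\xi)/2$ on the corridor points with $|y|<\eta$.

Each puts its remaining mass at $o$. Then $\nu_i\le8\mu$, so Condition 1 holds with $\kappa=3$.

By (4), the corridor contributes at least $\eta\varepsilon^{1-\eta}>54\varepsilon$ to $\Pr_{\nu_1}(\sigma\le\bar t)$. So Lemma 4 applies. For integers $t\ge0$, the identity $\int m=0$ gives
$$\Pr\nolimits_{\nu_1}(\sigma\le t)-\Pr\nolimits_{\nu_0}(\sigma\le t)=\eta(g^\sharp-f^\sharp)(t/t_*)=\eta\,r^\sharp(t/t_*).\tag{10}$$

**(5) Indistinguishability.** Let $\tau$ be the minimum of $T-1$ and the first abort time. It is independent of the target chain, and $\Pr(\tau\ge t)\le\rho^{-t}$. The actions and rewards can be generated from $(\tau,\min\{\sigma,\tau+1\})$ by a rule common to both models.

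The fast leaf ensures that
$$\Pr\nolimits_{\nu_0}(\sigma=t)\ge\frac{\alpha}{t_*}e^{-2t/t_*}\quad(t\ge1),\qquad\Pr\nolimits_{\nu_0}(\sigma>t)\ge\frac\alpha2e^{-2t/t_*}.$$
Condition on $\tau$, and use (9), (10) and $e^{2\lambda/t_*}=\rho$. The chi-square divergence satisfies
$$\chi^2(Q_1\|Q_0)\le Ce^{-\theta\pi K_*}\,\mathbb E\big[(1+\tau/t_*)e^{2\tau/t_*}\rho^{\theta\tau}\big]\le Ce^{-\theta\pi K_*}\,\mathbb E\big[e^{3\tau/t_*}\rho^{\theta\tau}\big].$$
If $t_*=T$, then $e^{3\tau/t_*}\le e^3$. Otherwise $t_*\log\rho=2K_*$ is large, so $e^{3\tau/t_*}\le\rho^{(1-\theta)\tau/2}$. Since $\mathbb E\rho^{x\tau}\le1/(1-x)$ for $0\le x<1$, the last expectation is at most $C$ in both cases.

Lemma 3 and Pinsker's inequality now give $N^*\ge c\,e^{\theta\pi K_*}$. Letting $\eta\downarrow0$ proves part 1. Together with C.1, it proves part 2. ∎

## D Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* **(1)** Take $o$ together with a deterministic cycle on $\{0,\dots,4T-1\}$. The reward is $1$ on $\{2T,\dots,4T-1\}$ and $0$ elsewhere. Let $\mu$ put half its mass at $o$ and spread the rest uniformly over the cycle.

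Model 0 starts at $o$, and model 1 starts uniformly on $\{0,\dots,T-1\}$. Both initial laws are at most $8\mu$. All observed rewards vanish, so $Q_0=Q_1$.

In model 0, $G=0$, so accuracy requires $\hat q<\varepsilon$. In model 1, $G\ge\gamma^{2T}/(1+\gamma^{2T})>1/9$, so validity requires $\hat q>1/9$. Lemma 3 gives $N^*=\infty$.

**(2)** Build a hub chain from $o$, the fast leaf, and a simple random walk on the integers $|y|<2T$ whose steps to $\pm2T$ lead to the hub. Let $\mu'$ give mass $1/4$ to $o$, mass $1/8$ to the fast leaf, and mass $1/8$ uniformly to these integers.

Let $\nu_0$ put mass $\alpha-3\varepsilon$ at the fast leaf and the rest at $o$. Obtain $\nu_1$ by moving mass $\min\{1/2,1-\alpha\}$ from $o$ uniformly onto $|y|\le T$. Again $\nu_i\le8\mu$. The moved mass cannot reach the hub before time $T$, so $Q_0=Q_1$.

For a simple random walk $Y_n$ from $0$, Stirling's formula gives an absolute constant $C$ with $\Pr(Y_n\ge x)\ge C^{-1}e^{-Cx^2/n}$ for $0\le x\le n/2$. Hence each of the new starting points has
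$$\Pr(\sigma\le\bar t)\ge C^{-1}e^{-4CT^2/\bar t}\ge C^{-1}\sqrt\varepsilon$$
when $T\le c\ell\sqrt H$ and $c,\varepsilon$ are small enough. Lemmas 4 and 3 give $N^*=\infty$. ∎

*Proof of Corollary 1.* **Necessity.** If the stated condition fails, one of the following holds along a subsequence:

- $T=O(\sqrt H)$;
- $\rho=1$ and $\log N=O(H/T)$;
- $\rho>1$ and $\log N=O(\sqrt H)$.

In the first case, apply Theorem 3(2) with a small fixed $\varepsilon$. In the other two, use Theorem 2(1), which holds uniformly in $T,\gamma,\rho$. Since $K_*\ge\max\{H\ell^2/T,\ \ell\sqrt{H\log\rho}\}$, a small fixed $\varepsilon$ gives $N<N^*$ along the subsequence.

**Sufficiency.** Let $\rho=1$. The condition and $T\le H$ force $H\to\infty$. Let $\varepsilon\to0$ so slowly that the hypotheses of Theorem 2(2) hold and $H\ell^2/T=o(\log N)$. Then eventually $N\ge N^*$.

Let $\rho>1$, and put $T'=\min\{T,\lfloor\log N/(2\log\rho)\rfloor\}$. Accept trajectory $i$ with probability $W_{iT'}\rho^{-T'}$. The accepted prefixes of length $T'$ are independent on-policy trajectories. With probability tending to one, there are at least $\sqrt N/2$ of them. Since $H=o(T'\min\{T',\log N\})$, the on-policy result applies, with $\delta/2$ in place of $\delta$. ∎
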